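# Branching Rollouts: The Sharp Cost of Closed-Loop Chance Constraints in Monte Carlo Motion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that replans under uncertainty rarely executes a plan in full, so a chance constraint on each plan says little about the motion it performs. The usual remedy divides the admissible violation probability $\eta$ among the $M$ replanning steps. We determine how much of this loss is necessary when the planner is arbitrary and the uncertainty can only be simulated. The answer depends on how the rollouts branch. If at most $b$ rollouts may branch from one simulated observation, the largest risk per plan that can be tolerated under a closed-loop guarantee is

$$\eta\,\operatorname{sech}^2\!\Big(\frac{\log M}{4b}\Big),$$

up to explicit factors independent of $\eta$ and $M$. For independent rollouts this is of order $\eta/\sqrt M$, and no number of samples improves it. For $b\gg\log M$ the loss disappears. We then give a simple test in which every violating rollout spawns further rollouts that share its first observation. It enforces the closed-loop chance constraint for every distribution, planner and mission length. It tolerates a risk of $\eta/5$ per plan, in which case it draws about $4/\eta$ samples per step on average, and it never draws more than $O(\eta^{-1}\log M)$. All three quantities are optimal up to constant factors.

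## 1 Introduction

A robot that shares its workspace with moving obstacles cannot rule out collisions. It is therefore asked to keep their probability below a level $\eta$. Monte Carlo planners estimate this probability by rolling out candidate trajectories against simulated futures. CC-VPSTO (Brudermüller et al., 2024) is a recent example. It compares the number of violating rollouts with a binomial threshold and runs in a receding-horizon loop with about a hundred samples per step. Its guarantees concern a single step. The quantity measured in its online experiments, and the one that matters to a user, is the collision probability of the *executed* motion.

The two can be far apart, because a planner that is granted a risk at every step may spend it at every step (Huang et al., 2021). Boole's inequality restores a guarantee by allowing each of the $M$ plans a risk of $\eta/M$. One hour of replanning at 4 Hz then turns a budget of 5% into $3.5\cdot10^{-6}$ per plan. This is often much too cautious, since most of a plan's risk lies in a part that will be replaced before it is executed. The difficulty is to distinguish such risk, from samples alone, from risk that is about to become irreversible.

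We study *supervisors*, which use a simulator to accept or reject the plans of a black-box planner. A supervisor should *a)* bound the closed-loop violation probability by $\eta$ for every planner and distribution, *b)* leave the planner undisturbed when its plans have low risk, and *c)* draw few samples. Requirement *a)* alone is met by rejecting everything, so the question is how much risk can be tolerated in *b)*. Our contributions are:

1. **A sharp law for the tolerable risk** in terms of the *width* $b$, the number of rollouts that may branch from one simulated observation (Theorem 1).
2. **The limit of independent rollouts.** They allow a risk of order $\eta/\sqrt M$, which improves on Boole's inequality by a factor $\sqrt M$. They allow no more, whatever the sample size.
3. **A sample-efficient branching test** whose tolerance and mean sample size do not depend on $M$ (Theorem 2), with matching lower bounds (Proposition 4).

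Table 1 summarises the results. The guarantees need no convexity, smoothness or Markov property, and no assumption on how the planner uses its own samples.

**Table 1.** Orders of magnitude at a fixed confidence level.

| Method | Tolerated risk per plan | Samples per step |
|---|---|---|
| Binomial test with Boole's inequality | $\eta/M$ | at least $M/\eta$ |
| Independent rollouts (Sec. 4) | $\eta/\sqrt M$, optimal | $\sqrt M/\eta$ |
| Width $b$ (Sec. 4) | $\eta M^{-1/(2b)}$, optimal | finite |
| Cascade test (Sec. 5) | $\eta$, optimal | $1/\eta$ on average, $\eta^{-1}\log M$ at most |

## 2 Related Work

Particle methods (Blackmore et al., 2010) and scenario optimisation (Campi and Garatti, 2011) address the violation probability of one plan. In closed loop, Schildbach et al. (2014) bound the time-averaged frequency of violations, which does not control the probability of a violation during a mission. A mission-wide bound is commonly obtained by allocating the risk across steps, as suggested for instance by Lefringhausen et al. (2026). The risk budget of Huang et al. (2021) allocates it adaptively. It deducts the risk of a contingency plan at every step, so plans of risk $p$ exhaust it after $\eta/p$ steps. Wang and Gros (2021) instead constrain each new plan relative to the updated risk of the previous one. The ledger in Sec. 4.1 starts from the same comparison.

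Bounds that do not grow with the mission length can also be obtained before deployment. Vincent et al. (2024) simulate complete closed-loop runs, and Calafiore (2026) calibrates a tube on whole-mission disturbance records. These approaches either run the planner inside the simulation or fix the form of the controller. Shielding, like our setting, treats the planner as a black box. Statistical model predictive shielding (Bastani and Li, 2021) checks a backup policy at each step with independent rollouts. Heck et al. (2026) show that, even in a known Markov decision process, a probabilistic shield cannot in general be safe and also admit every safe policy.

Our tools come from statistics. Branching rollouts are a form of nested simulation, in which the inner samples can be allocated adaptively (Broadie et al., 2011). That $b$ tosses per coin identify $b$ moments of a population of coins underlies the work of Tian et al. (2017). Lee and Valiant (2021) keep tossing only those coins that look biased, as our cascade does. The combination of Chebyshev polynomials with moment matching follows Wu and Yang (2019). To our knowledge, the dependence of closed-loop guarantees on the branching of rollouts has not been studied.

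## 3 Problem Formulation

### 3.1 Preliminaries

A *scenario* $\delta\sim\Delta$ collects all the uncertainty of a mission. It determines observations $o_1,\dots,o_M$, and we write $h_m=h_m(\delta)=(o_1,\dots,o_m)$ for the *history*. All spaces are standard Borel and all maps are measurable. Given a history $h$, a *simulator* returns an independent scenario from the conditional law $\Delta(\cdot\mid h)$.

A *plan* $x\in X$ describes a complete motion, including the part already executed and a final manoeuvre such as stopping. For a constraint function $g$, let

$$G(x,\delta)=\mathbf 1_{g(x,\delta)>0},\qquad V(x\mid h)=P[G(x,\delta)=1\mid h].$$

The plan $y_0$ of not starting the mission satisfies $G(y_0,\cdot)=0$.

At step $m=1,\dots,M$, a *planner* proposes a plan $y_m$, after which $o_m$ is observed. The proposal is an arbitrary function of $h_{m-1}$ and of a seed $\xi$ independent of $\delta$. The seed drives any sampling done by the planner. We set $\mathcal F_m=\sigma(\xi,h_m)$ and call

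$$R_m=V(y_m\mid h_m),\qquad R_0=0,$$

the *revised risk* of $y_m$. It is the risk of that plan when it is due to be replaced. An *instance* consists of $\Delta$, the observations, $X$, $g$ and a planner.

### 3.2 Closed-Loop Chance Constraints

At step $m$, a *supervisor* sees $h_{m-1}$ and $y_m$, calls the simulator, and accepts or rejects $y_m$. Let $\tau\in\{0,\dots,M\}$ be the number of proposals accepted before the first rejection. The robot carries out $y_\tau$. If $\tau<M$, we say that the planner is *interrupted*.

The supervisor may randomise, inspect entire scenarios and remember everything. It knows $g$, but it can access $\Delta$ only through the simulator and it cannot run the planner. Its number of calls must have some finite bound that does not depend on the instance.

**Definition 1.** A supervisor is *$\eta$-sound* if $P[G(y_\tau,\delta)=1]\le\eta$ for every instance. The probability covers the scenario and all sampling.

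**Definition 2.** At step $m$, a call either conditions on the true history $h_{m-1}$, which opens a new *fork*, or on a history $h_j(\delta')$, $j\ge m$, of a scenario $\delta'$ returned at that step, which adds a scenario to the fork of $\delta'$. A supervisor has *width* $b$ if its forks never contain more than $b$ scenarios.

Width one means independent rollouts from the current state, as in the validation step of CC-VPSTO. Larger widths allow scenario trees of any depth. Our algorithms use only *siblings* of $\delta'$, which are drawn given $h_m(\delta')$.

The random numbers of the supervisor and of its simulator calls are independent of $(\delta,\xi)$. Let $\mathcal G_m$ be generated by $\mathcal F_m$ and the random numbers of steps $1,\dots,m$. We use two facts repeatedly.

- **(F1)** The event $\{\tau=m\}$ depends only on $\mathcal F_m$ and these random numbers. Hence $P[G(y_\tau,\delta)=1]=E[R_\tau]$.
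- **(F2)** Given $\mathcal G_{m-1}$, the calls and the decision of step $m$ are independent of $R_m$. The *risk* $r=V(y_m\mid h_m(\delta'))$ of a fork opened by $\delta'$ has the conditional law of $R_m$. Given $r$, the values of $G(y_m,\cdot)$ on $\delta'$ and its siblings are i.i.d. $\mathrm{Bern}(r)$.

### 3.3 Measuring Conservatism

**Definition 3.** An instance is *$p$-steady* if $R_m\le p$ for all $m$, almost surely. At confidence $1-\beta$, a supervisor *tolerates* $p$ if $P[\tau<M]\le\beta$ on every $p$-steady instance. We write $p_b=p_b(\eta,\beta,M)$ for the supremum of the risks tolerated by $\eta$-sound supervisors of width $b$.

**Example 1.** An obstacle moves on a conveyor belt of length $\ell$, and its position is measured with independent Laplace noise of scale $s$. By Bayes' rule, one measurement increases the collision probability of a plan by a factor of at most $e^{\ell/s}$. A planner that keeps $V(y_m\mid h_{m-1})\le pe^{-\ell/s}$ therefore gives a $p$-steady instance.

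By (F1), a $p$-steady instance has violation probability at most $p$, however long the mission. If steadiness could be trusted, we could take $p=\eta$. However, it is a property of an unknown distribution, and the supervisor must remain sound when it fails.

For arbitrary instances we use the *stall risk*

$$\eta^*=\sup_\rho E[R_\rho],$$

where $\rho\le M$ ranges over $(\mathcal F_m)$-stopping times. This is the violation probability if the planner stops delivering new plans at the worst moment. A $p$-steady instance has $\eta^*\le p$. No sound supervisor can disregard this quantity.

**Proposition 1.** *Every $\eta$-sound supervisor satisfies $P[\tau<M]\ge\eta^*-\eta$ on every instance.*

*Proof.* For a stopping time $\rho$, the proposals $y_{m\wedge\rho}$ define another planner. Run the supervisor on both planners with the same random numbers. If $\tau=M$ in the original run, the second run executes $y_\rho$. Soundness for the second planner gives $\eta\ge E[R_\rho]-P[\tau<M]$. ∎

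## 4 Rollouts of Bounded Width

From now on, $0<\eta<1/2$ and $0<\beta\le1/6$.

**Theorem 1.** *For all integers $M,b\ge1$,*

$$\Big(\frac{\sqrt\beta}{10}\Big)^{1/b}\ \le\ \frac{p_b(\eta,\beta,M)}{\eta\operatorname{sech}^2\!\big(\frac{\log M}{4b}\big)}\ \le\ \frac{\beta^{-2/b}}{1-3\beta}. \tag{1}$$

Since $e^{-2u}\le\operatorname{sech}^2u\le4e^{-2u}$ for $u\ge0$, we have $p_b=\Theta(\eta M^{-1/(2b)})$, with constants that depend only on $\beta$. In particular, a constant fraction of $\eta$ can be tolerated if and only if $b=\Omega(\log M)$. Both bounds in Eq. (1) tend to one when $\beta\to0$ and $b/\log(1/\beta)\to\infty$, so the hyperbolic secant is the exact profile.

Both directions use the Chebyshev polynomial $T_b$. It is bounded by one in absolute value on $[-1,1]$, is increasing and convex on $[1,\infty)$, and satisfies

$$T_b(2\cosh^2u-1)=\cosh(2bu). \tag{2}$$

### 4.1 Replanning as a Martingale

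Boole's inequality charges for every plan and never refunds. We keep a ledger that charges for the new plan and refunds the old one. The price is a polynomial in the revised risk, because $b$ scenarios of a fork give unbiased estimates of polynomials of degree $b$. The Chebyshev polynomial is small on $[0,p]$ and grows as fast as possible beyond it.

Let $w=2+\sqrt{6M/\beta}$. Define $p\in(0,\eta)$ by $T_b(2\eta/p-1)=w+4$, and set

$$f(r)=T_b(2r/p-1)=\sum_{j=0}^bc_jr^j,\qquad \phi(z)=\sum_{j=0}^bc_j\,z_1\cdots z_j\quad(z\in\{0,1\}^b).$$

If the entries of $z$ are i.i.d. $\mathrm{Bern}(r)$, then $E_r[\phi]=f(r)$. Let $\Phi=\max|\phi|$ and $\Psi=\max_{0\le r\le p}E_r[\phi^2]$, and fix an integer $N\ge\max\{2\Phi,4\Psi\}$.

> **Algorithm 1 (Ledger).** Start the mission with balance $B=w$. At step $m$, set $i=0$ and repeat the following round while $i<N$ and $B>0$:
>
> 1. Draw $b$ independent scenarios given $h_{m-1}$. Let $z$ list their values of $G(y_{m-1},\cdot)$.
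> 2. Draw one more scenario given $h_{m-1}$, and $b-1$ siblings of it. Let $z'$ list their values of $G(y_m,\cdot)$.
> 3. Add $(\phi(z)-\phi(z'))/N$ to $B$, and add one to $i$.
>
> Then accept $y_m$ with probability $i/N$.

The random acceptance, which resembles an online-to-batch conversion, removes the bias caused by deciding and accounting with the same samples.

**Proposition 2.** *Algorithm 1 has width $b$, is $\eta$-sound and tolerates $p$.*

*Proof.* The width is clear. Let $B_m$ be the balance after step $m$, held constant after a rejection. Let $e_m=E[f(R_m)\mid\mathcal F_{m-1}]$.

*Soundness.* Condition on $\mathcal G_{m-1}$, on the event $\{\tau\ge m-1\}$. By (F2), the rounds of step $m$ have i.i.d. increments with mean $(f(R_{m-1})-e_m)/N$. The number $i_m$ of rounds performed is a bounded stopping time. Wald's identity and (F2) give

$$\begin{aligned}E[B_m-B_{m-1}\mid\mathcal G_{m-1}]&=(f(R_{m-1})-e_m)\,E[i_m/N\mid\mathcal G_{m-1}]\\&=(f(R_{m-1})-e_m)\,P[\tau\ge m\mid\mathcal G_{m-1}]\\&=-E\big[(f(R_m)-f(R_{m-1}))\mathbf 1_{\tau\ge m}\mid\mathcal G_{m-1}\big].\end{aligned}$$

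Thus $B_m+f(R_{m\wedge\tau})$ is a martingale. The balance never falls below $-2\Phi/N\ge-1$, and $f(0)\le1$. Therefore $E[f(R_\tau)]\le w+2$.

The function $\tilde f=\max\{f,1\}$ equals one on $[0,p]$ and $f$ on $[p,1]$. It is convex and at most $f+2$. By Jensen's inequality,

$$\tilde f(E[R_\tau])\le w+4=\tilde f(\eta).$$

Since $\tilde f$ is strictly increasing on $[p,1]$, we get $E[R_\tau]\le\eta$. Soundness follows from (F1).

*Tolerance.* Consider a $p$-steady instance, so that $|f(R_m)|\le1$ and all forks have risk at most $p$. Imagine that all $MN$ rounds are performed regardless of the balance. If the balance stays positive in this run, then $\tau=M$. After round $i$ of step $m$, it equals

$$w+S_{m,i}+(1-\tfrac iN)\Gamma_{m-1}+\tfrac iN\Gamma_m,\qquad\Gamma_m=\sum_{l\le m}(f(R_{l-1})-e_l).$$

Here $S$ is the martingale formed by the centred increments. Its final variance is at most $MN\cdot2\Psi/N^2\le M/2$. Moreover,

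$$\Gamma_m=U_m+f(0)-f(R_m)\ge U_m-2,\qquad U_m=\sum_{l\le m}(f(R_l)-e_l),$$

and $U$ is a martingale with final variance at most $M$. Put $t=(w-2)/2$. The balance stays positive unless $S$ or $U$ falls to $-t$ or below. By Kolmogorov's maximal inequality, this has probability at most $3M/(2t^2)=\beta$. ∎

**Remark 1.** For $b=1$ we have $\phi(z)=2z/p-1$, $\Phi\le2/p$ and $\Psi\le4/p$. Hence $N=\lceil16/p\rceil$ suffices, which is $O(\eta^{-1}\sqrt{M/\beta})$.

### 4.2 Limitation of Narrow Rollouts

We now construct a harmless and a dangerous environment that narrow rollouts cannot distinguish. Let

$$a=\frac{\eta}{1-3\beta},\qquad\text{so that}\quad\eta<a\le2\eta<1.$$

**Proposition 3.** *Let $0<p<a$, and let the integer $d\ge1$ satisfy*

$$A:=T_d(2a/p-1)\le\beta^2\sqrt M. \tag{3}$$

*Consider a supervisor of width $b$ that makes at most $n$ calls in total, where*

$$nM\sum_{j>d}\binom bj(2a)^j\le\frac\beta5. \tag{4}$$

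*It cannot both be $\eta$-sound and tolerate $p$.*

For $b\le d$ the sum in Eq. (4) vanishes, so the number of calls is irrelevant.

*Proof.* Suppose that the supervisor has both properties.

*Step 1: two laws with equal moments.* For $i=0,\dots,d$, let

$$r_i=\frac p2\Big(1+\cos\frac{i\pi}d\Big),\qquad\ell_i=\prod_{j\ne i}\frac{a-r_j}{r_i-r_j}.$$

Lagrange interpolation gives $\sum_i\ell_i\psi(r_i)=\psi(a)$ for every polynomial $\psi$ of degree at most $d$. The sign of $\ell_i$ is $(-1)^i=T_d(2r_i/p-1)$, so $\sum_i|\ell_i|=A$. With $\gamma=1/(1+\beta M)$, define

$$\mu_0(r_i)=\frac{|\ell_i|}A,\qquad\mu_1(r_i)=\mu_0(r_i)-\gamma\ell_i,\qquad\mu_1(a)=\gamma.$$

Eq. (3) gives $\gamma A\le1$. Thus $\mu_0$ and $\mu_1$ are probability laws, and their moments agree up to order $d$.

Let $\nu$ be $\mu_1$ conditioned on $r\ne a$. Then $\nu(r_i)/\mu_0(r_i)=(1-(-1)^i\gamma A)/(1-\gamma)$, and so

$$\mathrm{KL}(\nu\|\mu_0)\le\chi^2(\nu\|\mu_0)\le\Big(\frac{\gamma A}{1-\gamma}\Big)^2\le\frac{\beta^2}M.$$

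Pinsker's inequality and Bernoulli's inequality give, respectively,

$$\mathrm{TV}(\nu^{\otimes M},\mu_0^{\otimes M})\le\frac\beta{\sqrt2},\qquad(1-\gamma)^M=\Big(1+\frac1{\beta M}\Big)^{-M}\le\beta. \tag{5}$$

*Step 2: the instances.* The robot passes through $M$ corridors, each with exit doors $0,1,\dots,D$. The observations are i.i.d. uniform on $\{1,\dots,Q\}$. The integers $D$ and $Q$ will be chosen large. Every non-empty history $v$, called a *node*, carries a label $(r_v,j_v)$ with $r_v\in\{r_0,\dots,r_d,a\}$ and $j_v\in\{1,\dots,D\}$. The node is a *trap* if $r_v=a$.

A scenario consists of the observations and, for each corridor, a *pattern* of blocked doors. Given the observations, all doors are blocked independently. In corridor $m$, with $v=h_m$:

- door $0$ is blocked with probability $r_v$;
- every other door is blocked with probability $a$, except that door $j_v$ is always open if $v$ is not a trap.

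A plan lists one door for each of the first few corridors and then stops. It violates the constraint if a listed door is blocked. The planner proposes

$$y_m=(j_{h_1},\dots,j_{h_{m-1}},0).$$

In *experiment* $\iota\in\{0,1\}$, we draw all labels independently, with $r_v\sim\mu_\iota$ and $j_v$ uniform, and run the supervisor on the resulting instance. In experiment 0 we always have $R_m=r_{h_m}\le p$. In experiment 1, let $\sigma$ be the first $m$ for which $h_m$ is a trap, with $\sigma=\infty$ if there is none. On $\{\sigma\le\tau\}$, the plan $y_\tau$ uses a door of corridor $\sigma$, so $R_\tau\ge a$. Averaging tolerance and soundness over the labels gives

$$P_0[\tau=M]\ge1-\beta,\qquad P_1[\sigma\le\tau]\le\eta/a=1-3\beta. \tag{6}$$

*Step 3: the simulations are uninformative.* At most $(n+1)M$ fresh observations, real or simulated, are drawn. They are all distinct, except with probability at most $(n+1)^2M^2/Q$. Up to this error in total variation, we may therefore let every fresh observation create a new node with an independent label.

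A simulated node is then never visited by the real history. It is visited only by scenarios of the fork that created it, hence at most $b$ times. We can equip it with a *table* of $b$ patterns, i.i.d. given its label, from which successive visits read successive rows. There are at most $nM$ tables. They are i.i.d., with a law $\Pi_\iota$ in experiment $\iota$, and the labels of simulated nodes affect the run only through them.

To compare $\Pi_0$ with $\Pi_1$, first modify $\Pi_1$ by keeping door $j_v$ open at traps too. At a trap, the likelihood ratio of the modified table to the original is $Y/E[Y]$, where $Y\sim\mathrm{Bin}(D,(1-a)^b)$ counts the doors $1,\dots,D$ that are open in every row. The modification thus costs at most $(D(1-a)^b)^{-1/2}$ in total variation.

Doors $1,\dots,D$ now have the same law in both tables and are independent of door $0$. The column of door $0$ equals $z\in\{0,1\}^b$ with probability $\int r^{|z|}(1-r)^{b-|z|}\,d\mu_\iota(r)$. Summed over $z$, the absolute values of the coefficients of $r^j$ in these polynomials total $\binom bj2^j$. The $j$th moments of $\mu_0$ and $\mu_1$ agree for $j\le d$ and otherwise differ by at most $a^j$. Hence

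$$\mathrm{TV}(\Pi_0,\Pi_1)\le\big(D(1-a)^b\big)^{-1/2}+\sum_{j>d}\binom bj(2a)^j.$$

Replace all tables in experiment 1 by tables with law $\Pi_0$. By Eq. (4), we can choose $D$ and $Q$ so that all the errors of this step, added over both experiments, are at most $\beta/4$.

*Step 4: the real history is uninformative.* The two modified experiments differ only in the law of the i.i.d. values $r_{h_1},\dots,r_{h_M}$. Let $F_m$ be the conditional probability of $\{\tau\ge m\}$ given these values. It is the same function in both experiments, it depends only on the first $m-1$ values, and $F_m\ge F_M$. In the modified experiment 1, the event $\{\sigma\le\tau\}$ has probability

$$\sum_{m=1}^M\gamma(1-\gamma)^{m-1}\int F_m\,d\nu^{\otimes M}\ \ge\ (1-\beta)\int F_M\,d\nu^{\otimes M}\ \ge\ \int F_M\,d\mu_0^{\otimes M}-\beta-\frac\beta{\sqrt2},$$

by Eq. (5). The last integral is the probability of $\{\tau=M\}$ in the modified experiment 0. Returning to the original experiments,

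$$P_1[\sigma\le\tau]\ge1-2\beta-\frac\beta{\sqrt2}-\frac\beta4>1-3\beta.$$

This contradicts Eq. (6). ∎

**Remark 2.** The obstruction does not come from holding the last plan after a rejection. Suppose that accepting $y_m$ takes the robot irreversibly into corridor $m$. In a trap, every door is blocked with probability $a$, given everything the robot can observe or simulate. No recovery controller or further replanning could then reduce the risk.

*Proof of Theorem 1.* Let $u_0=\log M/(4b)$. On $[0,\infty)$, the function $\log\operatorname{sech}^2$ is decreasing and 2-Lipschitz.

By Eq. (2), the risk tolerated in Proposition 2 is $p=\eta\operatorname{sech}^2u$, where $\cosh(2bu)=w+4$. As $M/\beta\ge6$, we have $e^{2bu}\le2w+8\le10\sqrt{M/\beta}$. Thus $u\le u_0+\log(10/\sqrt\beta)/(2b)$, which gives the lower bound.

Conversely, let an $\eta$-sound supervisor of width $b$ tolerate $p>0$. Then $p<a$. Otherwise, take constant observations and a planner that always proposes one plan of risk $a$; the violation probability would be at least $(1-\beta)a>\eta$. We may therefore write $p=a\operatorname{sech}^2u$ with $u>0$. Proposition 3 with $d=b$ shows that Eq. (3) fails, so $e^{2bu}\ge\cosh(2bu)>\beta^2\sqrt M$. Thus $u>u_0-\log(1/\beta)/b$, which gives the upper bound. ∎

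## 5 Addressing the Limitation

Theorem 1 shows that wide forks are needed. The ledger is a costly way to use them, since its sample size grows exponentially with $b$. We now let a fork grow only when it produces violations.

### 5.1 The Cascade Test

The test has integer parameters $N\ge1$, $L\ge2$ and $k\ge1$. It keeps no memory between steps.

> **Algorithm 2 (Cascade test).** At step $m$, queue $N$ independent draws given $h_{m-1}$. While the queue is not empty, perform the next draw and call the result $\delta'$. If $G(y_m,\delta')=1$:
>
> 1. if this is the $k$th violation of the step, reject $y_m$ and stop;
> 2. otherwise, queue $L$ siblings of $\delta'$.
>
> Accept $y_m$ when the queue is empty.

A step makes at most $n_{\max}=N+L(k-1)$ calls. Within a fork of risk $r$, the draws form a branching process with mean offspring $Lr$. It dies out if $r<1/L$ and can survive if $r>1/L$. The test therefore ignores moderate risk, but reacts when the next observation could reveal a large one.

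Let $C(\cdot\,;n,p)$ denote the binomial distribution function. For $p\in(0,1)$, let $\sigma_p$ be the first $m$ with $R_m>p$, and set $\eta_p=E[R_{\sigma_p}\mathbf 1_{\sigma_p\le M}]$. Then $\eta_p\le\eta^*$, and $\eta_p=0$ on $p$-steady instances.

**Theorem 2.** *On every instance, Algorithm 2 satisfies*

$$P[G(y_\tau,\delta)=1]\le\frac1L+\frac{P[\tau<M]}N, \tag{7}$$

*and, for every $p\in(0,1)$,*

$$P[\tau<M]\le\Big(N+\frac1p\Big)\eta_p+M\big(1-C(k-1;n_{\max},p)\big). \tag{8}$$

*On a $p$-steady instance with $Lp<1$, the expected number of calls in any step is at most $N/(1-Lp)$.*

*Proof.* We use twice the elementary inequality

$$nt(1-t)^n\le1-(1-t)^n\qquad(0\le t\le1,\ n\ge1). \tag{9}$$

*Violation.* Let $q(r)$ be the probability that a fork of risk $r$ never dies out when the cap $k$ is removed. This is the survival probability of a Galton–Watson process with $L$ children with probability $r$, and none otherwise. It satisfies $q=r(1-(1-q)^L)$. It is positive when $Lr>1$, because a process with mean offspring above one survives with positive probability (Athreya and Ney, 1972). In that case Eq. (9) gives $q\ge rLq(1-q)^L$, so $r-q=r(1-q)^L\le1/L$. Consequently,

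$$r\le\frac1L+q(r)\qquad\text{for all }r\in[0,1]. \tag{10}$$

On $\{\tau\ge m-1\}$, let $s_m=E[q(R_m)\mid\mathcal G_{m-1}]$, and let $\alpha_m$ be the conditional probability of accepting $y_m$. Acceptance requires all $N$ forks to die out, so $\alpha_m\le(1-s_m)^N$ by (F2). Eq. (9) then gives $\alpha_ms_m\le(1-\alpha_m)/N$. Using $q(0)=0$ and (F2) again,

$$\begin{aligned}E[q(R_\tau)]&\le\sum_{m=1}^ME[q(R_m)\mathbf 1_{\tau\ge m}]=\sum_{m=1}^ME[\alpha_ms_m\mathbf 1_{\tau\ge m-1}]\\&\le\frac1N\sum_{m=1}^MP[\tau=m-1]=\frac{P[\tau<M]}N.\end{aligned}$$

Together with Eq. (10) and (F1), this proves Eq. (7).

*Interruption.* Call a fork *hot* if its risk exceeds $p$. Given $\mathcal G_{m-1}$, the probability that some hot fork begins with a violation is at most $N\,E[R_m\mathbf 1_{R_m>p}\mid\mathcal F_{m-1}]$. If none does, all violations of the step occur in forks that are not hot.

Given the risks of the forks and the earlier draws, each draw is a violation of this second kind with probability at most $p$. Their number is therefore stochastically dominated by $\mathrm{Bin}(n_{\max},p)$. The conditional probability of a rejection at step $m$ is thus at most

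$$N\,E[R_m\mathbf 1_{R_m>p}\mid\mathcal F_{m-1}]+1-C(k-1;n_{\max},p).$$

Multiply by the indicator of $\{\sigma_p\ge m\}\in\mathcal F_{m-1}$, take expectations and sum over $m$. The first terms add up to $N\eta_p$. Any rejection not yet counted requires $\sigma_p\le M$, which has probability at most $\eta_p/p$. This proves Eq. (8).

*Calls.* A fork of risk $r\le p$ contains at most $\sum_{j\ge0}(Lr)^j\le1/(1-Lp)$ scenarios on average. ∎

**Corollary 1.** *Let $N=L=\lceil2/\eta\rceil$ and $k=\lceil6\log(M/\beta)\rceil$. Then Algorithm 2 is $\eta$-sound and makes at most $Lk$ calls per step. It tolerates $p=1/(2L)\ge\eta/5$, with at most $2L$ calls per step on average on $p$-steady instances. On every instance,*

$$P[\tau<M]\le8\,\eta^*/\eta+\beta. \tag{11}$$

*Proof.* We have $2/\eta\le L\le5/(2\eta)$ and $n_{\max}=Lk$. The binomial variable in Eq. (8) has mean $k/2$. By the Chernoff bound, it reaches $k$ with probability at most $(\sqrt e/2)^k\le e^{-k/6}\le\beta/M$. Finally, $N+1/p=3L\le8/\eta$. ∎

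**Remark 3.** Eq. (7) does not involve $k$ or $M$. It remains valid if the test also rejects when a deadline expires, since this only lowers $\alpha_m$. An interruption need not end the mission either. If the test is restarted, with parameters $1/L+1/N\le\eta_j$ in its $j$th run, then Eq. (7) applies conditionally to the last plan accepted in each run. The violation probability is at most $\sum_j\eta_j$.

### 5.2 Optimality of the Test

Theorem 1 and its proof show that no supervisor tolerates more than a constant multiple of $\eta$. The other bounds of Corollary 1 are also of the right order. The proof is in the Appendix.

**Proposition 4.** *Consider an $\eta$-sound supervisor of any width.*

1. *For every $s\in(0,2\eta]$, there is an instance with $\eta^*=s$ and $P[\tau<M]\ge\eta^*/(4\eta)$.*
2. *If it tolerates $0$, then on some $0$-steady instance it makes at least $1/(6\eta)$ calls on average in the first step.*
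3. *For every $\kappa\in(0,1]$ there is $c>0$, depending only on $\kappa$, with the following property. If $M\ge\max\{\beta^{-8},(8/\kappa)^4,1/\eta\}$ and the supervisor never makes more than $c\,\eta^{-1}\log M$ calls in a step, then it does not tolerate $\kappa\eta$.*

## 6 Numerical Illustration

We evaluate Corollary 1 for $\eta=\beta=0.05$ and one hour of replanning at 4 Hz, so that $M=14\,400$. The parameters are $N=L=40$ and $k=76$. The probability of any violation during the hour is at most 5%, for every planner and environment.

If the revised risks stay below 1.25%, the planner runs for the whole hour without interruption with probability at least 95%. The test then draws at most 80 scenarios per step on average, and it never draws more than 3040. The tolerated risk is 3600 times the even allocation $\eta/M$. For comparison, the online experiments of Brudermüller et al. (2024) use 100 scenarios per step for optimisation. These figures follow from the bounds; we have not run experiments.

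## 7 Discussion and Future Work

The cascade test needs a simulator that can be restarted from a simulated observation. This is immediate for fully observed Markov models, such as the random walks used with CC-VPSTO. Under partial observation it requires a belief update for each fork that grows. All our guarantees assume that the simulator follows the true conditional laws.

Our benchmark is the stall risk, which can exceed the violation probability of a planner that reliably evades danger at the last moment. By Proposition 1, a supervisor that cannot simulate the planner has to accept this. When an evasive controller is available, it can be made part of the plan, since $G(x,\delta)$ may describe feedback as well as an open-loop trajectory.

The lower bounds are worst-case statements. They use a constructed environment whose observations are rich enough that independent rollouts do not repeat them. Known structure in the dynamics may permit more. For small $b$, the constants in Eq. (1) are also far apart. The smallest sample size that attains $p_b$ at a given width remains open.

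## 8 Conclusion

We have determined how much risk per plan a Monte Carlo supervisor can tolerate while guaranteeing a chance constraint on the executed motion. Independent rollouts lose a factor of order $\sqrt M$, however many are drawn, and forks of width $b$ lose a factor of order $M^{1/(2b)}$. Branching only the violating rollouts reduces the loss to a constant, with a mean sample size of the order needed to check a single plan.

## Appendix: Additional Proofs

*Proof of Proposition 4.* For the first two parts, take constant observations, $\delta\in\{0,1\}$ and a plan $x$ with $G(x,\delta)=\delta$. Suppose that $\delta\sim\mathrm{Bern}(2\eta)$ and that the planner always proposes $x$. By soundness, the first proposal is accepted with probability at most $1/2$.

*Part 1.* Let the planner propose $x$ throughout with probability $s/(2\eta)$, and $y_0$ throughout otherwise. Then $\eta^*=s$, and the first proposal is rejected with probability at least $s/(4\eta)$.

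*Part 2.* Let $\delta=0$ surely, and let the planner always propose $x$. This instance is $0$-steady, so the first proposal is accepted with probability at least $5/6$. Let $n_1$ be the number of calls in that step. With the same internal random numbers, the first step under $\mathrm{Bern}(2\eta)$ is identical unless one of the first $n_1$ calls returns $1$. This has probability at most $2\eta E[n_1]$. Hence $1/2\ge5/6-2\eta E[n_1]$, so $E[n_1]\ge1/(6\eta)$.

*Part 3.* Set

$$\Lambda=\log\frac8\kappa,\qquad d=\Big\lfloor\frac{\log M}{4\Lambda}\Big\rfloor\ge1,\qquad c=\frac{e^{-20\Lambda}}{16e\Lambda},\qquad p=\kappa\eta<a.$$

We check the hypotheses of Proposition 3. Since $T_d(z)\le(2z)^d$ for $z\ge1$, and $a\le2\eta$,

$$T_d(2a/p-1)\le(8/\kappa)^d\le M^{1/4}\le\beta^2\sqrt M.$$

This is Eq. (3). With $b=\lfloor c\,\eta^{-1}\log M\rfloor\le M^2$, the supervisor has width $b$ and makes at most $n=bM$ calls. Furthermore, $2eab/(d+1)\le16ec\Lambda=e^{-20\Lambda}$. Using $\binom bj\le(eb/j)^j$,

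$$nM\sum_{j>d}\binom bj(2a)^j\le M^4\sum_{j>d}e^{-20\Lambda j}\le2M^4e^{-20\Lambda(d+1)}\le\frac2M\le\frac\beta5.$$

This is Eq. (4), and the claim follows. ∎
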